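# Is There a Third Reduction for Deletion Ordering? From Permutation Symmetry to a Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed unlearning policy turns $k$ deletion requests into an objective over their $k!$ orders. Position additivity and suffix localization each make this objective tractable, and the two compose. We ask what else composes with position additivity. We answer this for every linear family of objectives that contains the assignment objectives and is closed under renaming requests. Assume the non-uniform exponential-time hypothesis. Then such a family can be ordered to inverse-polynomial regret in polynomial time if and only if it is uniformly close to a single normal form. In this form, conditioning on the parity of the order and on boundedly many positions leaves an assignment objective plus bounded-treewidth interactions among $O(\log k)$ positions. Thus there are exactly two further reductions, parity and a narrow logarithmic window. Both are induced by strictly contractive updates, and neither can be dropped. Small structural error, known to be sufficient for efficient ordering, is therefore also necessary.

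## 1 Introduction

When deletion requests are served one at a time, the final model depends on their order. Wang et al. (2026) propose to choose that order by identifying structure. One selects a family of surrogates, fits it to a few executed orders, and minimizes the fit. They give two tractable families, request–position costs and functions of a short suffix, and combine them in suffix-conditioned assignment.

This leaves open what to do when these families fit poorly. There might be an endless supply of other tractable families, or algorithms that succeed without any simple surrogate. We show that, among linear families extending assignment, neither happens.

Our classification makes no assumption on the updates, the dimension of the model, or the degree of the interactions. Families at different queue lengths may be unrelated. The main tool is the symmetry of the problem: an interaction available to some requests is available to all of them. A family with too many interactions therefore contains a hard problem.

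**Contributions.** **(i)** We characterize the tractable families by a normal form. **(ii)** We give an algorithm that handles conditioning, parity, a logarithmic window and assignment together. **(iii)** We show that the three additions to assignment are independent, and separate two kinds of geometrically decaying memory, one tractable and one not.

## 2 Related Work

Wang et al. (2026) introduce the induced objective, its uniform structural errors, and suffix-conditioned assignment. They also prove NP-hardness for one shared affine construction. Their structural conditions are sufficient conditions. We supply a converse, using a version of their four-order contrast as the basic test for interaction.

Barvinok and Vershik (1988) and Onn (1993) study optimization over orbits of symmetric-group representations. Elorza et al. (2019) describe permutation problems by their Fourier coefficients. Irreducible types alone cannot settle our question, since functions of the last two requests involve the same types as general quadratic assignment.

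The closest classifications concern graph patterns. Jansen and Marx (2015) show that subgraph testing for a hereditary class is in randomized polynomial time if deleting boundedly many vertices leaves components of size at most two, and is NP-hard otherwise. Grohe (2007) characterizes tractable constraint structures by treewidth, and we borrow his use of grid minors. Our families need not be hereditary or come from a graph, and their real coefficients may have very different scales. The interaction graph has to be extracted from the family.

Our algorithm combines color coding (Alon et al., 1995) with Valiant's (1979) elimination for permanents modulo four. Björklund et al. (2022) developed that elimination to count cycle covers by parity, which covers the case of an empty window. Handling a small part of a matching through a determinant is related to determinantal sieving (Eiben et al., 2024).

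## 3 Tractability as a Property of Families

An order $\pi\in S_k$ serves request $\pi_p$ at position $p$. Updates $U_i$, a comparison map $\Phi$ and a reference $z_R$ induce
$$J(\pi)=\|\Phi(U_{\pi_k}\circ\cdots\circ U_{\pi_1}(w_0))-z_R\|^2 .$$
The regret of $\pi$ is $J(\pi)-\min J$, and the random-order gap is $\Delta_J=\mathbb EJ-\min J$. The normalized error of a surrogate $g$ is $2\|J-g\|_\infty/\Delta_J$. We write $\mathcal A$ for the assignment objectives $\sum_pC_{\pi_p,p}$. Logarithms are base two, and all statements concern sufficiently large $k$.

**Families.** A *family* $\mathcal F$ is a sequence of linear spaces $\mathcal F_k\subseteq\mathbb R^{S_k}$ that contain $\mathcal A$ and are closed under relabeling, $f(\pi)\mapsto f(\sigma\circ\pi)$. Its *unit ball* consists of the members with $\|J\|_\infty\le1$.

Linearity arises naturally. Running two instances on separate parameter blocks adds their objectives, and scaling $\Phi$ and $z_R$ scales the objective. Moreover, $-J$ differs by a constant from the sum of the other relabelings of $J$. A class of instances closed under these operations thus induces a linear space, up to additive constants. Containing $\mathcal A$ expresses that the structure composes with position additivity.

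**Tractability.** An *execution* returns $J(\pi)$ to a requested number of bits. A family is *tractable* if, for every constant $c$, some randomized polynomial-time algorithm attains regret $k^{-c}$ with probability $2/3$ on every $J$ in the unit ball. The algorithm sees $J$ only through executions. It may use polynomially long advice depending on $\mathcal F_k$, which represents knowledge of the family.

**Templates.** A *template* consists of disjoint sets of positions $P$ and $W$, and a graph $H$ on the *window* $W$. Its surrogates are
$$g(\pi)=\sum_{p}C^{(s,\epsilon)}_{\pi_p,p}+\sum_{e\text{ a clique of }H}\psi^{(s,\epsilon)}_e(\pi_e),\qquad s=\pi_P,\quad\epsilon=\operatorname{sgn}\pi. \tag{1}$$
Here $\pi_e$ lists the requests at the positions in $e$, and the tables $C$ and $\psi$ are free. Empty and one-vertex cliques are allowed. The template has *complexity* $\kappa$ if
$$|P|\le\kappa,\qquad |W|\le\kappa\log k,\qquad \operatorname{treewidth}(H)\le\kappa,$$
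and table entries are restricted to $[-k^\kappa,k^\kappa]$. Suffix-conditioned assignment is the case where $P$ is a suffix, $W$ is empty and $\epsilon$ is ignored.

A family is *structured* if, for every $c$, there is a $\kappa$ with the following property. For each large $k$, one template of complexity $\kappa$ approximates every member of the unit ball uniformly within $k^{-c}$.

**Hardness assumption.** We use the non-uniform exponential-time hypothesis (ETH): for some $\delta>0$ and all large $n$, 3-SAT on $n$ variables needs circuits of size $2^{\delta n}$. By sparsification (Impagliazzo et al., 2001) and the standard linear-size reduction, Max-Cut on $m$ edges then needs circuits of size $2^{\Omega(m)}$ for all large $m$.

## 4 The Structure of Tractable Families

### 4.1 One normal form captures every tractable family

**Theorem 1 (Classification).** *(a) Every structured family is tractable, using $\dim\mathcal F_k$ executions chosen in advance. (b) Under ETH, every tractable family is structured.*

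Part (b) applies to all algorithms, including adaptive ones that never fit a surrogate. It follows from Propositions 2 and 3. Part (a) follows from Proposition 4 and interpolation. All proofs are in Appendix A.

### 4.2 Few executions force low degree, up to parity

Fix an integer $d\ge2$. A *kernel* is a function $T$ from $d$-tuples of distinct positions to $[-1,1]$ such that, for some $\chi\in\{1,\operatorname{sgn}\}$, the *kernel objective*
$$\pi\mapsto\chi(\pi)\,T\big(\pi^{-1}(i_1),\dots,\pi^{-1}(i_d)\big)$$
lies in $\mathcal F_k$. By symmetry, if this holds for one tuple of distinct requests, it holds for all.

**Proposition 2 (Dimension and degree).** *Let $D=\dim\mathcal F_k$.*

*(a) Attaining regret $1/10$ with probability $2/3$ on the unit ball requires at least $D/k^2$ executions, even if they are exact.*

*(b) If $D\le k^d$, every member of the unit ball is a linear combination of kernel objectives whose coefficients have total absolute value at most $k^{2d}$.*

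*(c) Every $J\in\mathcal F_k$ satisfies $\|J-\mathbb EJ\|_\infty\le2D\Delta_J$.*

These statements are unconditional. By (a) and (c), a tractable family has $\Delta_J\ge k^{-O(1)}$ whenever $J$ is centered and has norm one. The errors in Theorem 1 may therefore also be read as fractions of the random-order gap.

### 4.3 Efficient ordering confines the interactions

**Proposition 3 (Confinement).** *Assume ETH, and let $\mathcal F$ be tractable with $\dim\mathcal F_k\le k^d$. For every $c$, there is a template of complexity $O(1)$ that approximates every kernel objective within $O(k^{-c-2d-1})$, using table entries of size $O(1)$.*

The proof excludes three configurations in turn: many disjoint interactions, many positions that each interact widely, and a large grid of interactions. Each would encode Max-Cut on more than $O(\log k)$ edges. The three exclusions produce a small core, the set $P$, and the treewidth bound.

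### 4.4 Parity and windows compose with assignment

**Proposition 4 (Composition).** *Suppose a surrogate (1) has integer entries of absolute value at most $Q$, and $H$ is given with a tree decomposition of width $w$. A minimizer can be found with high probability in time $2^{O(|W|)}k^{O(|P|+w+1)}Q^{O(1)}$.*

Conditioning on the window would cost $k^{|W|}$. Replacing this by $2^{O(|W|)}$ makes logarithmic windows affordable.

### 4.5 Independence and contractive dynamics

For fixed $\rho\in(0,1)$, the *chain family* is the sum of $\mathcal A$ and the space of objectives
$$J_\phi(\pi)=\sum_{p=2}^k\rho^{k-p}\phi(\pi_{p-1},\pi_p).$$

**Proposition 5 (Independence).** *Each of the following families is structured.*

*(a) Assignment conditioned on the last request. It ceases to be structured if we require $P=\emptyset$.*

*(b) The chain family. It ceases to be structured if we require $W=\emptyset$. For $k\ge2L+6$, it has a member on which every surrogate with $W=\emptyset$ and $|P|\le L$ has normalized error at least $\frac12k(k-1)(1-\rho)\rho^{2L}$.*

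*(c) The family $\mathcal A+\mathbb R\operatorname{sgn}$. It ceases to be structured if surrogates must ignore $\epsilon$.*

*Up to positive scaling and additive constants, $J_\phi$ and $-\operatorname{sgn}$ are induced by strictly contractive affine updates.*

On the chain family, suffix conditioning needs $k^{\Omega(\log k)}$ suffixes merely to bring the normalized error below one. Theorem 1 gives inverse-polynomial regret in polynomial time. The same rate of decay behaves differently when all recent requests interact.

**Corollary 6 (Shared scalar responses).** *Fix $\rho\in(0,1)$. Under ETH, the family spanned by $\mathcal A$ and the objectives induced by $U_i(w)=\rho w+b_i$ with $\Phi=I$ is not tractable.*

## 5 Discussion and Conclusion

For linear families that extend assignment, identifying structure is the only route to efficient ordering, and the list of structures is complete. Suffix conditioning is one instance of conditioning on a bounded set of positions. The remaining possibilities are parity and a logarithmic window of bounded treewidth.

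The window is the more natural addition for unlearning. It appears when a slowly contracting part of the state accumulates the effects of a fast part that each request overwrites. Contraction limits the number of positions that matter to $O(\log k)$. The pattern of interactions among those positions then decides tractability.

## A Proofs and theoretical details

### A.1 Dimension and degree

Norms of functions use the uniform probability measure on $S_k$. Take an orthonormal basis $f_1,\dots,f_D$ of $\mathcal F_k$. The sum $\sum_af_a(\pi)^2$ does not depend on the basis, so it is invariant under relabeling and equals $D$. Hence
$$\|f\|_\infty\le\sqrt D\,\|f\|_2\qquad(f\in\mathcal F_k). \tag{2}$$

**Proof of Proposition 2(a).** Put $v_\pi=D^{-1/2}(f_a(\pi))_a$. Then $\|v_\pi\|=1$ and $\mathbb E_\sigma v_\sigma v_\sigma^\top=I/D$. Draw $G\sim N(0,I_D)$ and an independent uniform order $\sigma$, and compare
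$$J_0(\pi)=\frac{\langle G,v_\pi\rangle}{2k},\qquad J_\sigma(\pi)=\frac{\langle G-kv_\sigma,v_\pi\rangle}{2k}.$$
With probability at least $1-2k!\,e^{-k^2/200}=1-o(1)$, all $|\langle G,v_\pi\rangle|$ are at most $k/10$. In that case $J_\sigma$ is in the unit ball and $J_\sigma(\sigma)\le-0.45$. An output $\widehat\pi$ of regret at most $1/10$ then satisfies $\langle v_\sigma,v_{\widehat\pi}\rangle\ge0.6$. So this last event has probability at least $2/3-o(1)$ on input $J_\sigma$. On input $J_0$ the output is independent of $\sigma$, and the event has probability at most $3/D=o(1)$ by Markov's inequality.

Fix the algorithm's coins, and suppose it makes at most $q$ executions. Orthonormalize the queried vectors, in order, to $u_1,u_2,\dots$. Each new observation is equivalent to a unit-variance Gaussian, with mean $0$ under $J_0$ and mean $-k\langle v_\sigma,u_j\rangle$ under $J_\sigma$. The Kullback–Leibler divergence between the transcripts is therefore
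$$\tfrac12k^2\,\mathbb E_0\sum_j\langle v_\sigma,u_j\rangle^2.$$
Its average over $\sigma$ is at most $k^2q/(2D)$. Pinsker's and Jensen's inequalities give $2/3-o(1)\le\sqrt{k^2q/(4D)}$, so $q\ge D/k^2$. ∎

**Proof of Proposition 2(b).** We use the following fact (Rasala, 1977; see also Ellis et al., 2011). For fixed $d$, an irreducible representation of $S_k$ whose first row and first column are both shorter than $k-d$ has dimension $\Omega(k^{d+1})$.

Multiplication by $\operatorname{sgn}$ transposes Young diagrams. So there is an orthogonal decomposition $\mathcal F_k=V\oplus\operatorname{sgn}\cdot V'$, where $V$ and $V'$ are invariant and all their constituents have first row at least $k-d$. Both components of a member of the unit ball have $L^2$ norm at most one.

For a set $I$ of $d$ requests, let $\Pi_I$ average over the relabelings that fix $I$ pointwise. This is an orthogonal projection onto functions of the positions of the requests in $I$. By the branching rule, it has rank at least one on each constituent of $V$ or $V'$. The operator $\Lambda=\sum_I\Pi_I$ is central in the group algebra. Taking traces, it acts on each constituent as a scalar of size at least $\binom kd/D$.

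For $f$ in $V$ or $V'$ with $\|f\|_2\le1$, write $f=\sum_I\Pi_I\Lambda^{-1}f$. By (2), each summand has uniform norm at most $D^{3/2}/\binom kd$. The total over both components is at most $2D^{3/2}\le k^{2d}$. ∎

**Proof of Proposition 2(c).** For $f=J-\mathbb EJ$, (2) gives $\|f\|_\infty^2\le D\|f\|_\infty\|f\|_1$. Also $\|f\|_1=2\,\mathbb E\max(-f,0)\le2\Delta_J$. ∎

### A.2 Confinement of interactions

We prove Proposition 3. Set
$$\theta'=k^{-c-2d-1},\qquad\theta=k^{-d}\theta',\qquad\ell=\lfloor\tfrac14\log k\rfloor.$$
Implicit constants may depend on $\mathcal F$, $c$ and $d$.

**Gadgets.** A *layout* partitions the requests and positions into the following gadgets. An order is *feasible* if every request occupies a position allowed by its gadget.

- A *pin* allows one request at one position.
- A *switch* has an odd number $n\ge3$ of cyclically ordered positions, and $n$ requests. The $j$th request is allowed at the $j$th position and at the next one. There are two states, $x=0$ and $x=1$, which differ by an $n$-cycle.
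- A *selector* at position $u$ with state set $\Omega$ has a request $a_\omega$ and a parking position $z_\omega$ for each $\omega\in\Omega$. Request $a_\omega$ is allowed at $u$ and $z_\omega$. One further request is allowed at every parking position. In state $\omega$, request $a_\omega$ occupies $u$ and the further request occupies $z_\omega$. Any two states differ by a 3-cycle.

Given disjoint pairs of positions, we can build a switch *through* them by listing the pairs consecutively and adding one spare position. Each pair then has a request confined to it, whose position records $x$.

All feasible orders have the same sign, so the factor $\chi$ in a kernel objective is constant on them. Any function of a single gadget's state agrees on feasible orders with an assignment objective.

**Encoding principle.** A function of the states is *available* if it agrees on feasible orders with a linear combination of polynomially many kernel objectives and an assignment objective, with polynomially bounded coefficients and costs.

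Suppose that for each graph with $m\le\log^2k$ edges we can construct a layout and an integer-valued function $\varphi$ of its states such that:

- the minimum of $\varphi$ is minus the maximum cut;
- $\varphi$ is within $1/4$ of an available function.

Suppose also that the construction takes polynomial time, given polynomial advice independent of the graph. We claim that $m=O(\log k)$.

Add a sufficiently large polynomial assignment cost on forbidden request–position pairs, and scale the result into the unit ball. Run the ordering algorithm with regret below $1/4$ in the original units. It returns a feasible minimizer of $\varphi$. Executions can be simulated from kernel tables stored to polynomially many bits. Repeating the algorithm and fixing its coins gives Max-Cut circuits of size $k^{O(1)}$, and ETH proves the claim.

Below, if a configuration can accommodate more than $\log^2k$ edges, we use only $\lfloor\log^2k\rfloor$ of them, which already contradicts the claim. Graphs have no isolated vertices, and all positions not otherwise mentioned are pinned.

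**Contrasts.** Take a kernel $T$, a tuple $t$ containing positions $p\ne p'$, and distinct positions $q,q'$ outside $t$. The corresponding *contrast* is
$$\gamma=T(t)-T(t^{p\to q})-T(t^{p'\to q'})+T(t^{p\to q,\;p'\to q'}).$$
Its *moves* are $\{p,q\}$ and $\{p',q'\}$. Its *context* consists of the other $d-2$ positions of $t$.

Suppose the context is pinned and two requests are confined to the two moves. Let $x$ and $x'$ indicate that they occupy $q$ and $q'$. The kernel applied to these requests and the pinned ones equals $\gamma xx'$ plus an affine function of $x$ and $x'$. So **$xx'$ is available whenever $|\gamma|\ge\theta$**.

**Step 1: a logarithmic core.** Choose a maximal collection of contrasts with $|\gamma|\ge\theta$ whose sets of four moving positions are pairwise disjoint. Let $\nu$ be its size, and let $K$ be the union of these sets.

Mark each contrast independently with probability $1/2$. Keep it if it is marked and no marked contrast has a moving position in its context. Each contrast is kept with probability at least $2^{-d}$, so some outcome keeps at least $2^{-d}\nu$.

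Given a graph with that many edges, assign a kept contrast to each edge, and one of its moves to each endpoint. For each vertex $v$, build a switch $x_v$ through its moves, choosing the spare position outside all kept contexts. These contexts remain pinned. Then
$$\varphi=\sum_{vv'}(2x_vx_{v'}-x_v-x_{v'})$$
is available and equals minus the cut size. Hence $|K|=4\nu=O(\log k)$. By maximality,
$$|\gamma|<\theta\quad\text{whenever both moves avoid }K. \tag{3}$$

**Step 2: boundedly many positions interact widely.** A *leaf* with *center* $u\in K$ is a contrast with $|\gamma|\ge2\theta$ and moves $\{u,z\}$ and $\{p,q\}$, where $z,p,q\notin K$. Call $\{p,q\}$ its *pair*.

We may replace $z$ by any position $z'$ outside $K$, the pair and the context. This changes $\gamma$ by a contrast with moves $\{z,z'\}$ and $\{p,q\}$. By (3), the new absolute value is still at least $\theta$.

Choose a maximal collection of leaves with disjoint pairs and at most $\ell$ leaves per center. Let $n\le\ell|K|$ be its size. Mark each center and each pair independently with probability $1/2$. Keep a leaf if its center and pair are marked and its context meets no marked center or pair. Some outcome keeps at least $2^{-d}n$ leaves. Group the kept leaves at each center in twos, obtaining at least $(2^{-d}n-|K|)/2$ groups.

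Assign a group to each edge of a graph, and one of its leaves to each endpoint. For each vertex $v$, build a switch $x_v$ through the pairs of its leaves. At each center in use, build a selector whose state assigns a bit to each of its leaves in use. A selector has at most $k^{1/4}$ states, so all spare and parking positions can be chosen outside $K$ and the chosen pairs and contexts.

Consider a leaf belonging to vertex $v$. Replacing its position $z$ by $z_\omega$ makes $\mathbf 1[\text{state}=\omega]\,x_v$ available for each state $\omega$ of its selector. Summing over states, the product of $x_v$ with the leaf's bit is available.

For an edge $vv'$ whose two leaves have bits $y$ and $y'$, use the available cost
$$-\mathbf 1[y\ne y']+\mathbf 1[y\ne x_v]+\mathbf 1[y'\ne x_{v'}].$$
Its minimum over $y,y'$ is $-\mathbf 1[x_v\ne x_{v'}]$. Different edges use different bits, so the sum of these costs encodes Max-Cut. Hence $n=O(\log k)$.

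Let $P$ be the set of centers with $\ell$ chosen leaves. Let $W$ consist of $K\setminus P$ and all chosen pairs, and let $Z$ contain the remaining positions. Then $|P|\le n/\ell=O(1)$ and $|W|=O(\log k)$. Maximality and (3) give
$$|\gamma|<2\theta\quad\text{for moves }\{u,z\},\{p,q\}\text{ with }u\in W\cup Z\text{ and }z,p,q\in Z. \tag{4}$$

**Step 3: extracting the interaction graph.** Fix a kernel $T$. Fix also a *pattern*, which specifies the indices $j$ with $t_j\in P$ and their positions. Call the other indices *free*. They occupy $W\cup Z$.

For a free index $j$ and distinct $p,q\in Z$, let $\partial_j(p,q)$ be the value of $T$ with $t_j=p$ minus its value with $t_j=q$. This depends on the placement of the other free indices only up to $O(\theta)$. Indeed, any two placements avoiding $p,q$ are connected by at most $2d$ moves to or from unused positions of $Z$, and (4) applies to each move.

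Fix $z_0\in Z$. For $p\in Z\setminus\{z_0\}$, let $h_j(p)$ be any value of $\partial_j(p,z_0)$, and set $h_j=0$ elsewhere. Evaluating at a placement that avoids $p,q,z_0$ shows that
$$\partial_j(p,q)=h_j(p)-h_j(q)+O(\theta).$$
Thus $T(t)-\sum_{j\text{ free}}h_j(t_j)$ changes by $O(\theta)$ when an index moves within $Z$.

Let $\bar t$ be obtained from $t$ by replacing every position in $Z$ by a symbol $*$. Two tuples with the same $\bar t$ are connected by at most $2d$ moves within $Z$. Choosing one representative for each $\bar t$ therefore gives a function $R=O(1)$ with
$$T(t)=\sum_jh_j(t_j)+R(\bar t)+O(\theta).$$
For a set $B$ of free indices placed at $t_B$ in $W$, define
$$r(B,t_B)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}R(t_{B'},*),$$
where $(t_{B'},*)$ has $*$ at every free index outside $B'$. Möbius inversion yields
$$T(t)=\sum_{j\text{ free}}h_j(t_j)+\sum_{B\subseteq\{j:\,t_j\in W\}}r(B,t_B)+O(\theta). \tag{5}$$

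Fix such a decomposition for every kernel and pattern. Join two positions of $W$ in $H$ if both occur in some $t_B$ with $|r(B,t_B)|\ge\theta'$.

In a kernel objective, $\pi_P$ determines the pattern and $\epsilon$ determines $\chi$. The $h_j$ are then assignment costs. Each term with $|r|\ge\theta'$ gives a table on a clique of $H$. At any order, at most $2^d$ other terms occur. Discarding them gives a surrogate (1) with entries $O(1)$ and error $O(\theta')$. It remains to bound the treewidth of $H$.

**Step 4: bounded treewidth.** Place a selector at every position of $W$, with states $\{0,1\}^\ell\times\{0,1\}^\ell$ and parking positions in $Z$. Each has at most $\sqrt k$ states, so most of $Z$ remains pinned.

Take a kernel, a pattern and a term with $|r(B,t_B)|\ge\theta'$. For $j\in B$, choose a state $\omega_j$ of the selector at $t_j$, and let $x_j$ be its indicator. For $B'\subseteq B$, let $F_{B'}$ be the kernel applied to the following requests:

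- at indices in the pattern, the requests pinned at the specified positions of $P$;
- at $j\in B'$, the request $a_{\omega_j}$ of the selector at $t_j$;
- at all other free indices, distinct requests pinned in $Z$.

By (5), on feasible orders $F_{B'}$ equals an assignment objective plus
$$\sum_{B''\subseteq B'}r(B'',t_{B''})\prod_{j\in B''}x_j+O(\theta).$$
The alternating sum $\sum_{B'}(-1)^{|B\setminus B'|}F_{B'}$ isolates the term $B''=B$. So $\prod_{j\in B}x_j$ is within $O(\theta/\theta')=O(k^{-d})$ of an available function.

Any $0/1$ function of the two states on an edge of $H$ is a sum of at most $k^{d/2}$ such products. It is therefore within $O(1/k)$ of an available function.

Suppose $H$ has a $b\times b$ grid minor, so $b^2\le|W|$. Given a graph with $m=\lfloor b\ell/2\rfloor$ edges, split its vertices into $b$ blocks of size at most $\ell$. Charge $m+1$ for each violation of the following conditions:

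- adjacent positions in the same branch set have equal states;
- along the edges representing a grid row, the first halves of the states agree;
- along the edges representing a grid column, the second halves agree;
- in diagonal branch sets, the two halves agree.

Without violations, there are strings $y_1,\dots,y_b$ such that branch set $(i,j)$ carries $(y_i,y_j)$, and every choice of strings occurs. Read $y_i$ as a bipartition of block $i$. At one position in each branch set $(i,j)$ with $i\le j$, charge minus the number of cut edges between blocks $i$ and $j$.

The minimum total charge is minus the maximum cut, and the approximation error is $O(\log^4k/k)$. Hence $b\ell=O(\log k)$, so $b=O(1)$. Graphs excluding a fixed grid minor have bounded treewidth (Robertson and Seymour, 1986). This proves Proposition 3. ∎

**Proof of Theorem 1(b).** Proposition 2(a) gives $\dim\mathcal F_k\le k^d$ for some fixed $d$. Expand $J$ by Proposition 2(b) and approximate each summand by Proposition 3. The resulting surrogate has error $O(k^{-c-1})$ and entries $O(k^{2d})$. ∎

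### A.3 Optimization and identification

**Proof of Proposition 4.** Enumerate $s$ and $\epsilon$, and remove the positions and requests fixed by $s$. This changes the required sign by a known factor. Shift all tables to be nonnegative, and write $N=|W|$.

If $N>0$, color the requests randomly with $N$ colors. A fixed optimal order has distinct colors in its window with probability at least $e^{-N}$. We optimize over such *colorful* orders and repeat $e^N\operatorname{poly}(k)$ times.

Work over a sufficiently large field of characteristic two and polynomial size. Put $A_{p,i}=\xi_{p,i}X^{C_{i,p}}$. For an assignment $a$ of requests to $W$, put
$$\Psi(a)=\mathbf 1[a\text{ colorful}]\prod_{u\in W}A_{u,a_u}\prod_eX^{\psi_e(a_e)},$$
and define
$$E_\epsilon(A)=\sum_{\operatorname{sgn}\pi=\epsilon}\Psi(\pi_W)\prod_{p\notin W}A_{p,\pi_p}.$$
Distinct orders give distinct monomials in $\xi$, so the least degree in $X$ is the optimal cost. Random substitution for $\xi$ and interpolation in $X$ find it with high probability, by the Schwartz–Zippel lemma. To recover an order, set each $\xi_{p,i}$ to zero in turn, keeping the change whenever the least degree is unchanged.

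It remains to evaluate $E_\pm$ at field elements. Hold $\Psi$ fixed, and regard $E_\pm$ as multilinear functions of the rows $A_p$, $p\notin W$. Let $E=E_++E_-$.

*Elimination.* Suppose rows $p$ and $q$ both equal a vector $r$. Pairing the orders that differ by exchanging these positions gives
$$E_+(A)=E_-(A)=\sum_{i<j}r_ir_j\,E(A\text{ with }A_p=e_i,\ A_q=e_j). \tag{6}$$
In particular, $E(A)=0$ in this case. So adding a multiple of one row to another preserves $E$. It changes $E_\pm$ by a quantity that (6) computes from $O(k^2)$ values of $E$.

Gaussian elimination by row additions and scalings produces either a zero row, where the value is zero, or a *reduced* matrix. In a reduced matrix, each row $p$ has a pivot request $i(p)$ whose column is $1$ in row $p$ and $0$ in the other rows. An algorithm for $E_\pm$ on reduced matrices thus computes $E$ on all matrices, and then $E_\pm$ on all matrices, with polynomially many calls.

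*Reduced matrices.* Let $Y$ be the set of $N$ non-pivot requests. In a nonzero term, position $p\notin W$ receives $i(p)$ unless that request lies in the window. In the latter case it receives a member of $Y$.

Write $a=\pi_W$, and define a bijection $\beta:W\to Y$ by $\beta(u)=a_u$ if $a_u\in Y$, and $\beta(u)=\pi_p$ if $a_u=i(p)$. Conversely, every injective $a$ and every bijection $\beta$ that agrees with $a$ wherever $a_u\in Y$ determine an order. Its term is
$$\Psi(a)\prod_{u\in W}v(a_u,\beta(u)),\qquad v(i(p),y)=A_{p,y},\quad v(y',y)=\mathbf 1[y'=y]\ \ (y'\in Y).$$
Its sign is a fixed sign times $\operatorname{sgn}(\beta)(-1)^{\#\{u:\,a_u\notin Y\}}$.

Sum these terms by dynamic programming over a nice tree decomposition of $H$. A state records the requests in the current bag. For the positions already forgotten, it records their set of colors, their image under $\beta$, and their contribution to the sign.

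When forgetting $u$, require a new color, choose an unused value $\beta(u)$, and multiply by $A_{u,a_u}v(a_u,\beta(u))$. Include each clique factor at one bag containing that clique. At a join, require disjoint color sets and disjoint images. The sign of a union of two partial bijections is the product of their signs and a factor determined by their domains and images, so signs can be updated from the states.

There are at most $2\cdot4^Nk^{w+1}$ states per bag, which gives the stated running time. ∎

**Proof of Theorem 1(a).** We first bound $D=\dim\mathcal F_k$. By a volume argument, the unit ball contains $2^D$ points at pairwise uniform distance greater than $1/2$. Use the template for $c=1$ and round its entries to inverse-polynomial precision. Each point is then within $1/5$ of a surrogate described by $\operatorname{poly}(k)$ bits. These surrogates are distinct, so $D\le\operatorname{poly}(k)$.

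Choose $D$ orders $\pi^{(a)}$ maximizing the absolute determinant of the evaluation matrix of a basis of $\mathcal F_k$. Let $f_a\in\mathcal F_k$ be the corresponding interpolation basis. Cramer's rule gives $\|f_a\|_\infty\le1$, and
$$J=\sum_aJ(\pi^{(a)})f_a.$$
Given $c$, take as advice these orders, a common template with its tree decomposition, and surrogates $g_a$ with $\|f_a-g_a\|_\infty\le k^{-c}/(8D)$.

Execute the $D$ orders and form $\sum_aJ(\pi^{(a)})g_a$. After rounding to inverse-polynomial precision, this surrogate is within $k^{-c}/2$ of $J$. Its entries become polynomially bounded integers after scaling. Proposition 4 minimizes it in polynomial time, and its minimizer has regret at most $k^{-c}$. ∎

### A.4 Separations and realizations

We use two observations. First, an assignment objective of norm $O(1)$ has a cost matrix with entries $O(1)$. Indeed, its double-centered entries are $\frac{k-1}k(\mathbb E[f\mid\pi_p=i]-\mathbb Ef)$.

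Second, let $\tau,\tau'$ be disjoint 3-cycles of positions that avoid $P$, and suppose no clique of $H$ meets both. Every surrogate (1) satisfies
$$g(\pi)-g(\pi\tau)-g(\pi\tau')+g(\pi\tau\tau')=0. \tag{7}$$
So $\|J-g\|_\infty$ is at least a quarter of the absolute value of the same contrast for $J$.

**Proof of Proposition 5(a).** Take $P=\{k\}$ and apply the first observation for each last request.

For the separation, let $J=\mathbf 1[\pi_k=1]\,\mathbf 1[\pi^{-1}(2)\le k/2]$. Let $\tau$ move request 1 away from position $k$. Choose $\tau'$ outside $W$ so that it moves request 2 from the first half to the second. The contrast is $1$, so every surrogate with $P=\emptyset$ has error at least $1/4$.

**Proof of Proposition 5(b).** Let $J=f+J_\phi$ lie in the unit ball, with $f\in\mathcal A$. The four-order contrast for the transpositions $(1,\,k-1)$ and $(3,\,k)$ gives
$$|\phi(i,j)-\phi(i',j)-\phi(i,j')+\phi(i',j')|\le4$$
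for distinct $i,i',j,j'$. Put $\alpha_1=0$, and for $i\ne1$ let $\alpha_i$ be any value of $\phi(i,j)-\phi(1,j)$. Then $\phi(i,j)-\alpha_i$ depends on $i$ only up to $O(1)$. Hence $\phi(i,j)=\alpha_i+\beta_j+O(1)$.

Absorbing the additive part into $f$, we may assume that $\phi$ and $f$ are $O(1)$. Keeping only the terms of $J_\phi$ on the last $O(\log k)$ positions gives error $k^{-c}$, with $H$ a path.

For the separation, let $\phi$ be the indicator of the pair $(1,2)$. Then $\Delta_{J_\phi}\le1/(k(k-1)(1-\rho))$. One of the last $L+1$ disjoint adjacent pairs of positions avoids $P$, and its weight is at least $\rho^{2L}$. Place requests 1 and 2 there. Let $\tau$ and $\tau'$ move them to other positions $z$ and $z'$ with $z'<z$. Only the original order has nonzero cost. By (7), the error is at least $\rho^{2L}/4$, which gives both claims.

**Proof of Proposition 5(c).** A function of at most $k-2$ positions is orthogonal to $\operatorname{sgn}$. So in any member $f+\gamma\operatorname{sgn}$ of the unit ball, $|\gamma|\le1$ and $\|f\|_\infty\le2$. The family is therefore structured. A surrogate that ignores $\epsilon$ is orthogonal to $\operatorname{sgn}$, so it approximates $\operatorname{sgn}$ with error at least one.

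**Contractive realizations.** For the chain family, set $\phi(i,i)=0$. Use states $(y,v)\in\mathbb R^k\times\mathbb R$, start at zero, and let
$$U_i(y,v)=\Big(e_i,\ \rho v+\lambda\sum_j\phi(j,i)y_j\Big).$$
For small $\lambda>0$, these maps are strict contractions and the terminal value $v=\lambda J_\phi$ lies in $[-1/2,1/2]$. Taking $\Phi(y,v)=\sqrt{1+v}$ on that range and $z_R=0$ gives $J=1+\lambda J_\phi$.

For parity, take pairwise anticommuting orthogonal matrices $\Gamma_1,\dots,\Gamma_k$, which exist in dimension $2^k$. Let $U_i=\rho\Gamma_i$ and $w_0\ne0$. The terminal states satisfy $w_\pi=\operatorname{sgn}(\pi)w_{\rm id}$. With $\Phi=I$ and $z_R=w_{\rm id}$, we get $J=2\|w_{\rm id}\|^2(1-\operatorname{sgn}\pi)$. ∎

**Proof of Corollary 6.** Let $b_1=b_2$ be a unit vector, and let the other $b_i$, $w_0$ and $z_R$ vanish. Subtracting assignment terms shows that the unit ball contains
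$$J(\pi)=\rho^{\,2k-\pi^{-1}(1)-\pi^{-1}(2)}.$$
Consider a template of integer complexity $\kappa$. At least $\kappa+2$ of the last $2\kappa+2$ positions lie outside $P$. Cliques of $H$ have at most $\kappa+1$ vertices, so two of these positions are not adjacent in $H$.

Place requests 1 and 2 there. Move them by disjoint 3-cycles whose other positions lie in the first half of the order, outside $P\cup W$. The contrast of $J$ is at least $\rho^{4\kappa+4}/2$ for large $k$. By (7), the error is bounded away from zero. The family is not structured, and Theorem 1(b) applies. ∎

## B Limitations and Scope

The classification concerns linear families that contain $\mathcal A$. Without assignment costs, other tractable families exist, such as minimum-weight perfect matching. Classes that are not closed under direct sums, such as dynamics of fixed dimension, may be easier than their linear spans.

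Tractability here means inverse-polynomial regret on the whole unit ball. We do not classify exact optimization with exponentially precise coefficients, or approximation to a fixed constant. The necessity direction assumes non-uniform ETH, and the sufficiency direction takes the template and interpolation basis as advice. Our parity realization uses exponential dimension, and we have not measured whether practical unlearning policies exhibit either new structure.
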